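\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{All-or-nothing generation, Dirichlet weights and phase coexistence:
what a weakly regularized restricted Boltzmann machine samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a restricted Boltzmann machine with binary visible and Gaussian hidden units. Its weights follow the stationary law of Langevin training, at learning temperature $T_2$, on many noisy copies of a single pattern with quality $r\in(0,1)$. We ask whether the generated configurations resemble the examples, and we answer rigorously in two limits of weak regularization, both taken after the thermodynamic limit. At fixed $T_2$, for any ratio $\alpha$ between the layer sizes, generation is all-or-nothing: up to a sign, a sample has overlap one or zero with the pattern, whereas the examples have overlap $r$. The probability of the first outcome depends on the trained machine and has law $\mathrm{Beta}(r^2/T_2,(1-r^2)/T_2)$, and the overlaps among samples are those of a Dirichlet process. If instead $T_2$ vanishes with the regularization, at fixed rescaled prior variance $\beta\le1/(1+\sqrt\alpha)$, the overlap follows an explicit Maxwell construction. For $\beta>1/(1+\sqrt{3\alpha})$ and noisy enough data it is bimodal, in a region previously assigned to replica-symmetric retrieval.
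\end{abstract}

\tableofcontents

\section{Introduction and related work}

Boltzmann Machines learn by matching their own correlations to those of a dataset \cite{AHS,DF}. When the gradient is noisy, training ends in a probability distribution over the weights. This is the law of a spin glass whose disorder is tilted by a negative power of its partition function, a structure known from partially annealed systems \cite{CPS,DFM} and applied to trained Restricted Boltzmann Machines (RBMs) in \cite{FTCM,FAACM}. In particular, Fachechi, Agliari, Aquaro, Coolen and Mulder \cite{FAACM} studied a binary-Gaussian RBM trained on noisy copies of one pattern. They derived a replica-symmetric (RS) theory, in which the generated samples have a self-averaging overlap with the pattern, bounded by the quality $r$ of the examples. At weak regularization and high learning temperature they found no RS solution, and their simulations show ageing and clusters of weakly correlated samples. More recently, Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson solved the ensemble of trained \emph{spherical} Boltzmann Machines by replicas and random matrix theory \cite{T1,T2}. They found, among other things, that the free energy can freeze at a value that training is unable to cross. Their random matrix analysis rests on rotational invariance, and binary machines and RBMs are left open in \cite{T1}.

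\par\medskip
In this paper, we take the model of \cite{FAACM} and ask whether matching the correlations of the examples makes the individual samples look like examples. There are two extreme ways of producing a mean squared overlap $r^2$ with the pattern. A machine can always output a noisy copy with overlap $r$. It can also output the clean pattern a fraction $r^2$ of the time, and unrelated configurations otherwise. We prove that, at any fixed learning temperature, the machine takes the second way as the regularization is removed, and we determine the limiting joint law of the absolute overlaps among the pattern and any number of samples (Theorem~\ref{th:main}). The result is a Dirichlet process \cite{Fer,BM} with explicit parameters that do not depend on the width of the hidden layer. We then locate the onset of this behavior when the learning temperature vanishes with the regularization and the weight noise is too weak to make an untrained machine glassy (Theorem~\ref{th:coex}). Inferred models are known to accumulate near critical points \cite{MM}; here training selects a first-order transition. Both theorems concern equilibrium, and neither uses a replica Ansatz or a Parisi formula.

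The proofs combine three ingredients. The first is a set of stationarity identities, akin to the Ghirlanda--Guerra identities \cite{GG} and to the linearity of posterior means under conjugate priors \cite{DY}. The second is a log-concavity property of the posterior, which lets us apply an inequality of Harg\'e \cite{Har}. The third is a strict energy gap for binary configurations at intermediate overlap with a given one (Proposition~\ref{pr:gap}). The gap is absent for spherical units, and it is what forces the all-or-nothing alternative. We also need a lower-tail estimate for the ground state, which we deduce from arguments of Chatterjee \cite{Cha} and Paouris and Valettas \cite{PV}.

We define the model in Sec.~\ref{sec:model} and state the results in Sec.~\ref{sec:results}. Sec.~\ref{sec:tools} collects the properties of the posterior from which, in Sec.~\ref{sec:proofs}, the theorems are derived. Sec.~\ref{sec:end} discusses what remains open. Three Gaussian estimates are proved in the appendices.

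\section{Restricted Boltzmann Machines trained on a noisy pattern}\label{sec:model}

The machine has $N$ visible units $\sigma_i=\pm1$ and $N_s$ standard Gaussian hidden units, with $\alpha_N=N_s/N\to\alpha\in(0,\infty)$. There are no biases, and the sampling temperature is one. After integrating out the hidden layer, the visible law is $P_W(\sigma)\propto\exp(\frac12|W^T\sigma|^2)$. The examples $\bar\sigma^1,\dots,\bar\sigma^M$ are obtained from a pattern by flipping each entry independently with probability $(1-r)/2$, where $0<r<1$. As in \cite{FAACM}, training is the Langevin dynamics for the Kullback--Leibler divergence, at temperature $T_2$ and with an $L_2$ penalty of strength $1/\beta_\epsilon$. Its stationary law is
\begin{equation}
\cP(dW)\propto\exp\Big(-\frac{N}{2\beta_\epsilon T_2}\|W\|_F^2\Big)\prod_{A=1}^M P_W(\bar\sigma^A)^{1/(MT_2)}\,dW .
\end{equation}

We normalize configurations to unit length, so that samples $x$, examples $\bar x^A$ and the pattern $\xi$ belong to $\Sigma=\{\pm N^{-1/2}\}^N$. We set
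\[
n=1/T_2,\qquad \beta=\beta_\epsilon T_2,\qquad W=\sqrt\beta\,G,\qquad \Gamma=\frac1M\sum_{A=1}^M\bar x^A(\bar x^A)^T .
\]
Let $\gamma$ be the law of an $N\times N_s$ matrix with independent $\mathcal N(0,1/N)$ entries. The machine and the posterior become
\begin{gather}
p_G(x)=\frac1Z\,e^{\frac{\beta N}2|G^Tx|^2},\qquad Z=\sum_{x\in\Sigma}e^{\frac{\beta N}2|G^Tx|^2},\\
\cP_{n,\Gamma}(dG)\propto\ell(G)^n\,\gamma(dG),\qquad \ell(G)=\frac1Z\,e^{\frac{\beta N}2\tr G^T\Gamma G}.
\end{gather}
We write $\cP=\cP_{n,\Gamma}$. The only property of the dataset that we use is
\begin{equation}\label{eq:data}
\Gamma=r^2\xi\xi^T+\Delta,\qquad\|\Delta\|\to0,
\end{equation}
where $\|\cdot\|$ is the operator norm. The matrix $\Gamma$ has mean $r^2\xi\xi^T+(1-r^2)I/N$, and its mean squared Frobenius distance from this mean is at most $1/M$. Hence \eqref{eq:data} holds in probability whenever $N$ and $M$ diverge, at any relative rate. From now on we fix a sequence of datasets satisfying it.

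We draw $G$ from $\cP$ and then independent samples $x^1,x^2,\dots$ from $p_G$. The joint expectation is $\E$, the average over samples at fixed $G$ is $\langle\cdot\rangle$, and the average over an untrained machine is $\E_\gamma$. The order parameters are
\[
m_i=\xi\cdot x^i,\qquad q_{ij}=x^i\cdot x^j,\qquad\text{with }x^0=\xi,
\]
and we drop the index for a single sample. They matter only up to a sign, since $p_G$ is even. The symbol $o(1)$ and the words ``with high probability'' (w.h.p.) refer to $N\to\infty$ at fixed hyperparameters. In an iterated limit, we first take the $\limsup$ over $N$ of the distance to the stated limit.

\section{Operating regimes at weak regularization}\label{sec:results}

\subsection{Fixed learning temperature}

Define a random equivalence relation $\sim$ on $\{0,1,2,\dots\}$ as follows. Start from the single block $\{0\}$. Given the partition of $\{0,\dots,k\}$, the index $k+1$ joins an existing block $A$ with probability
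\begin{equation}\label{eq:urn}
\frac{nr^2\,\one\{0\in A\}+|A\setminus\{0\}|}{n+k},
\end{equation}
and it opens a new block with the remaining probability $n(1-r^2)/(n+k)$.

\begin{theorem}\label{th:main}
Fix $\alpha>0$, $0<r<1$ and $T_2>0$, and assume \eqref{eq:data}.
\begin{enumerate}
\item[(a)] There is a constant $C(\alpha)$, depending only on $\alpha$, such that for every $\beta_\epsilon>0$
\[
\limsup_{N\to\infty}\E\big[m^2(1-m^2)\big]\le C(\alpha)\,\frac{1+T_2}{\beta_\epsilon T_2}.
\]
\item[(b)] Let $N\to\infty$ and then $\beta_\epsilon\to\infty$. For every $k$, the array $(|q_{ij}|)_{0\le i,j\le k}$ converges in law to $(\one\{i\sim j\})_{0\le i,j\le k}$. In particular,
\[
|m|\Rightarrow r^2\delta_1+(1-r^2)\delta_0,\qquad
|q_{12}|\Rightarrow\frac{r^4+T_2}{1+T_2}\,\delta_1+\frac{1-r^4}{1+T_2}\,\delta_0 .
\]
\item[(c)] In the same limit, the retrieval probability $\nu_0(G)=p_G(|m|>1/2)$ of the trained machine satisfies
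\[
\nu_0\Rightarrow\mathrm{Beta}\Big(\frac{r^2}{T_2},\frac{1-r^2}{T_2}\Big).
\]
\end{enumerate}
\end{theorem}

Rule \eqref{eq:urn} is the Blackwell--MacQueen urn \cite{BM}. As far as overlaps are concerned, the limiting machine is therefore a mixture of the pattern, with weight $\nu_0$, and of infinitely many spurious states, orthogonal to the pattern and to each other. Their weights are $1-\nu_0$ times an independent Poisson--Dirichlet sequence $\mathrm{PD}(0,(1-r^2)/T_2)$ \cite{Pit}. This agrees with the replica-symmetry breaking conjectured in \cite{FAACM}, and it gives the form of the breaking in this limit.

A Dirichlet process centered on the data distribution would also match the correlations of the data. The theorem shows that the machine uses a different base measure, which charges no configuration resembling an example. Part (a) adds a non-asymptotic restriction. The examples' overlap can be reproduced, $m^2\to r^2$, only if $\beta_\epsilon T_2\,r^2(1-r^2)\le C(\alpha)(1+T_2)$. This may be compared with the condition $\beta_\epsilon T_2(1-r^2)<1$ which delimits RS retrieval in \cite{FAACM}.

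\subsection{Vanishing learning temperature}

We now keep $\beta=\beta_\epsilon T_2$ fixed, with $\beta\le\beta_{SG}=1/(1+\sqrt\alpha)$. The latter is the spin-glass threshold of an untrained machine. For $0\le y\le1$ let
\begin{equation}
\psi(y)=S(y)-\frac\alpha2\log\big(1-\beta(1-y)\big),\qquad S(y)=\log2-\sum_{k\ge1}\frac{y^k}{2k(2k-1)},
\end{equation}
where $S(y)$ is the entropy of a spin with mean $\sqrt y$. We have $\psi'<0$ and $\psi'(1^-)=-\infty$, while $\psi''$ decreases strictly from $\frac{\alpha\beta^2}{2(1-\beta)^2}-\frac16$ to $-\infty$. Hence $\psi$ is strictly concave if
\[
\beta\le\beta_*=\frac1{1+\sqrt{3\alpha}},
\]
and in this case we set $y_*=0$. If $\beta>\beta_*$, the equation
\begin{equation}
\psi(y)-y\psi'(y)=\psi(0)
\end{equation}
has a unique root $y_*\in(0,1)$. The concave envelope $\hat\psi$ of $\psi$ is then affine on $[0,y_*]$ and equal to $\psi$ on $[y_*,1]$.

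\begin{theorem}\label{th:coex}
Fix $\alpha>0$, $0<r<1$ and $0<\beta\le\beta_{SG}$, and assume \eqref{eq:data}. Let $N\to\infty$ and then $T_2\to0$, with $\beta_\epsilon=\beta/T_2$. The law of $m^2$ under $p_G$ converges weakly, in probability, to
\[
\delta_{r^2}\quad\text{if }r^2\ge y_*,\qquad\qquad
\frac{r^2}{y_*}\,\delta_{y_*}+\Big(1-\frac{r^2}{y_*}\Big)\delta_0\quad\text{if }r^2<y_* .
\]
\end{theorem}

For example, $\alpha=1$ and $\beta=1/2$ give $y_*\approx0.513$. A machine trained on examples with $r=0.5$ then produces about $49\%$ of its samples at $|m|\approx0.72$, and the rest at $m\approx0$. The whole range of Theorem~\ref{th:coex} satisfies the condition $\beta(1-r^2)<1$ of \cite{FAACM}. Thus, for $\beta_*<\beta\le\beta_{SG}$, $r^2<y_*$ and small enough $T_2$, the magnetization fails to self-average in a region that had been assigned to RS retrieval. In both theorems, whenever the magnetization splits, the retrieving samples are cleaner than the examples.

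\section{Exact properties of the posterior distribution}\label{sec:tools}

Conditioning on samples preserves the form of the posterior. By Bayes' rule, given $x^1,\dots,x^k$ the weights have law $\cP_{n+k,\Gamma_k}$, with the same $\beta$ and with
\begin{equation}\label{eq:bayes}
(n+k)\Gamma_k=n\Gamma+\sum_{l=1}^kx^l(x^l)^T .
\end{equation}

\subsection{Deviations that training cannot produce}

The ground state of the machine is measured by
\[
X=X(G)=\max_{x\in\Sigma}|G^Tx|,\qquad X_0=\E_\gamma X .
\]
The number $X_0$ may depend on $N$, but it is bounded and bounded away from zero (App.~\ref{app:gap}). We call a sequence of events \emph{negligible} if $N^{-1}\log\gamma(\cdot)\to-\infty$.

\begin{lemma}\label{le:rare}
We have $d\cP/d\gamma\le e^{CN}$, with $C$ depending on the hyperparameters. Consequently, all moments of $\|G\|$ under $\cP$ are bounded in $N$, and negligible events have vanishing posterior probability. For every $\eps>0$, the following events are negligible:
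\[
\{X<X_0-\eps\},\qquad\{|\tr G^T\Delta G-\kappa|>\eps\},\quad\text{where }\kappa=\alpha_N\tr\Delta .
\]
\end{lemma}

\begin{proof}
Since $\ell$ is a geometric mean of probabilities, $\ell\le1$. By Jensen's inequality,
\[
\log\E_\gamma\ell^n\ge-nN\big(\log2+\tfrac\beta2\E_\gamma\|G\|^2\big).
\]
This proves the density bound. The moment bound follows from $\gamma(\|G\|>1+\sqrt{\alpha_N}+t)\le e^{-Nt^2/2}$.

The first event is treated in App.~\ref{app:tail}. For the second, let $d_j$ be the eigenvalues of $\Delta$, so that $\sum_j|d_j|\le2$. Under $\gamma$, the variable $N\tr G^T\Delta G$ is a sum of independent $\chi^2_{N_s}$ variables with coefficients $d_j$. For any fixed real $L$ and large $N$, therefore,
\[
\log\E_\gamma e^{LN(\tr G^T\Delta G-\kappa)}\le2L^2N_s\sum_jd_j^2\le4L^2N_s\|\Delta\|=o(N).
\]
Markov's inequality concludes the proof.
\end{proof}

\subsection{Stationarity and log-concavity}

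Let $V\subset\R^N$ be a fixed subspace of dimension $K$, and let $\sQ_V$ be the orthogonal projection on $V^\perp$. We write $\sQ_e$ when $V$ is spanned by $e$. Let $\Pi$ be the orthogonal projection of $\R^{N_s}$ on $G^TV$. We decompose the weights and a configuration $x$ through
\[
g=\sQ_VG\Pi,\qquad G'=G(1-\Pi)=\sQ_VG(1-\Pi),\qquad a=(1-\sQ_V)x,\qquad\eta=g^Tx .
\]
Thus $G^Tx$ is the orthogonal sum of $G^Ta+\eta$ and $G'^Tx$, whence
\begin{equation}\label{eq:split}
|G^Tx|^2=|G^Ta|^2+|G'^Tx|^2-|\eta|^2+2\,\eta\cdot G^Tx .
\end{equation}
In the next two lemmas $n>0$ is arbitrary and $\Gamma$ is any convex combination of matrices $xx^T$, $x\in\Sigma$. They therefore apply to the conditional laws \eqref{eq:bayes} as well. We write
\[
\rho(e,x)=(e\cdot x)\,(G^Te\cdot G^Tx).
\]

\begin{lemma}\label{le:ward}
Let $G\sim\cP_{n,\Gamma}$ and $x\sim p_G$. For every fixed unit vector $e$,
\begin{equation}\label{eq:W1}
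\E\big[\rho(e,x)-e^T\Gamma GG^Te\big]=\frac{\alpha_N-\E|G^Te|^2}{n\beta}.
\end{equation}
If $\|\sQ_V\Gamma\|\le\eps$, then
\begin{equation}\label{eq:W2}
\E\big[\eta\cdot G^Tx\big]\le\frac K{n\beta}+K\eps\,\E\|G\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The posterior has a smooth Lebesgue density $e^{-U}$ with Gaussian tails, and
\[
\nabla U=NG+n\beta N\big(\langle xx^T\rangle-\Gamma\big)G .
\]
Integration by parts against the vector field $ee^TG$, whose divergence is $N_s$, gives \eqref{eq:W1}.

Next, fix $(1-\sQ_V)G$, which determines $\Pi$. The field $g$ is linear in the remaining variables $\sQ_VG$, with divergence at most $NK$. Hence
\[
\E\|g\|_F^2+n\beta\,\E\big[\eta\cdot G^Tx-\tr g^T\Gamma G\big]\le K .
\]
As $g=\sQ_Vg$ has rank at most $K$, we have $|\tr g^T\Gamma G|\le K\eps\|G\|^2$, and \eqref{eq:W2} follows.
\end{proof}

We shall use Harg\'e's inequality \cite{Har} in the following form. If a probability measure has an even log-concave density with respect to a centered Gaussian measure, then every convex function has at most its Gaussian expectation under that measure.

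\begin{lemma}\label{le:dom}
Let $G\sim\cP_{n,\Gamma}$, suppose that $\|\sQ_V\Gamma\|\le\eps<1/(n\beta)$, and put $\lambda=(1-n\beta\eps)^{-1/2}$. For every nonzero $e\in V$ and every convex function $\Psi\ge0$,
\[
\E\Psi(G')\le\E_\gamma\Psi(\lambda\sQ_eG).
\]
\end{lemma}

\begin{proof}
Condition on $(1-\sQ_V)G$ and on $g$, which together determine $\Pi$ and $G\Pi$. We have $GG^T=G\Pi G^T+G'G'^T$. Let $\tilde G\sim\gamma$. With respect to the law of $\lambda\sQ_V\tilde G(1-\Pi)$, the conditional density of $G'$ is proportional to
\[
\exp\Big(-\frac{n\beta N}2\big[\eps\|G'\|_F^2-\tr G'^T\Gamma G'\big]\Big)\Big(\sum_xe^{\frac{\beta N}2(|\Pi G^Tx|^2+|G'^Tx|^2)}\Big)^{-n}.
\]
The quadratic form in square brackets is nonnegative, and the sum is log-convex in $G'$. The density is thus even and log-concave, and Harg\'e's inequality applies. Finally, $\sQ_e\tilde G$ is the sum of $\sQ_V\tilde G(1-\Pi)$ and an independent centered matrix, so Jensen's inequality concludes the proof.
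\end{proof}

\subsection{The energy gap at intermediate overlap}

For an attainable value $m$ of the overlap, define
\[
B(m)=\E_\gamma\max_{x\in\Sigma,\ \xi\cdot x=m}|G^T(x-m\xi)| .
\]
By sign-flip symmetry, $B$ does not depend on $\xi\in\Sigma$. It describes a machine with a binary vector planted in the kernel of $G^T$, as in the Wishart planted ensemble \cite{Ham}, although here $|G^Tx|$ is maximized. For spherical units one would have $B(m)^2=(1-m^2)X_0^2+o(1)$. For binary units there is a strict loss.

\begin{proposition}\label{pr:gap}
There is $\delta=\delta(\alpha)>0$ such that, uniformly in $m$,
\[
B(m)\le b(m)+o(1),\qquad b(m)^2=(1-m^2)(X_0^2-\delta m^2).
\]
\end{proposition}

The proof is in App.~\ref{app:gap}. To transfer the bound to trained machines, take $e\in V\cap\Sigma$ and the convex function
\[
\Psi(G')=\max_{x\in\Sigma}\big(|G'^Tx|^2-b(e\cdot x)^2\big)_+ .
\]
Gaussian concentration and a union bound over the $N+1$ values of $e\cdot x$ give $\E_\gamma\Psi(\lambda\sQ_eG)\to0$ when $\lambda\to1$. If $\|\sQ_V\Gamma\|\le\|\Delta\|$, Lemma~\ref{le:dom} then yields
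\begin{equation}\label{eq:gap}
|G'^Tx|^2\le b(e\cdot x)^2+o(1)\qquad\text{for all }x\in\Sigma .
\end{equation}
The error tends to zero in $L^1$, uniformly in $V$ and $e$.

\section{Derivation of the sampling laws}\label{sec:proofs}

We write $u=G^T\xi$. Unless stated otherwise, $V$ is spanned by $\xi$, so that $G^Ta=mu$ and $\|\sQ_V\Gamma\|\le\|\Delta\|$.

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{One sample.}
The entropy of $p_G$ is at most $N\log2$ and $Z\ge e^{\beta NX^2/2}$, so $\langle|G^Tx|^2\rangle\ge X^2-2/\beta$. We take expectations in \eqref{eq:split} and use $|u|\le X$, \eqref{eq:W2} and \eqref{eq:gap}. This gives
\[
\E\big[|\eta|^2+(1-m^2)(X^2-X_0^2)+\delta\,m^2(1-m^2)\big]\le\frac2\beta+\frac2{n\beta}+o(1).
\]
By Lemma~\ref{le:rare}, $\E(X_0^2-X^2)_+\to0$. Therefore
\begin{equation}\label{eq:sumrule}
\E|\eta|^2+\delta\,\E\big[m^2(1-m^2)\big]\le\frac{2(1+T_2)}\beta+o(1),
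\end{equation}
which proves part (a) with $C(\alpha)=2/\delta$.

\paragraph{The pattern and the samples have the untrained ground-state energy.}
Let $L=X^2-r^2|u|^2$. Since $1\le Ze^{-\beta NX^2/2}\le2^N$, outside a negligible event we have
\begin{equation}\label{eq:ell}
2^{-N}e^{-\frac{\beta N}2(L-\kappa+\eps)}\le\ell\le e^{-\frac{\beta N}2(L-\kappa-\eps)} .
\end{equation}
Under $\gamma$, all configurations are equally likely to be ground states, even given the value of $X$. The event $\{|u|=X\le X_0+\eps\}$ thus has probability at least $2^{-N-1}$ for large $N$. Hence
\[
\E_\gamma\ell^n\ge2^{-(n+1)N-2}\exp\Big(-\frac{n\beta N}2\big[(1-r^2)(X_0+\eps)^2-\kappa+\eps\big]\Big).
\]
Compare this with the upper bound in \eqref{eq:ell}, taking $\eps$ small and using $\log2<1$. We obtain that, w.h.p.\ under $\cP$,
\[
(1-r^2)(X^2-X_0^2)+r^2(X^2-|u|^2)=L-(1-r^2)X_0^2\le\frac{2(1+T_2)}\beta .
\]
The second term on the left is nonnegative, and the first is at least $-o(1)$ by Lemma~\ref{le:rare}. Moreover, $p_G(|G^Tx|^2<X^2-2/\beta)\le2^Ne^{-N}$. Since $0<r<1$, we conclude that
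\begin{equation}\label{eq:flat}
X^2,\ |u|^2\text{ and }|G^Tx^i|^2\text{ lie within }C/\beta\text{ of }X_0^2\text{ w.h.p.},
\end{equation}
where $C$ depends only on $r$ and $T_2$.

Write $Y\simeq Y'$ if $\E|Y-Y'|\to0$ as $N\to\infty$ and then $\beta\to\infty$. The variables below are bounded by a constant times $1+X^2$. By \eqref{eq:flat} and the moment bounds of Lemma~\ref{le:rare}, it is enough to check such relations in probability.

\paragraph{Two samples.}
We claim that, for all $i,j\ge0$,
\begin{equation}\label{eq:pairs}
q_{ij}^2(1-q_{ij}^2)\simeq0,\qquad G^Tx^i\cdot G^Tx^j\simeq X_0^2\,q_{ij}.
\end{equation}
For $i=j$ this is \eqref{eq:flat}. For $i=0$ it follows from \eqref{eq:sumrule}, \eqref{eq:flat} and the identity $u\cdot G^Tx=m|u|^2+u\cdot\eta$. By exchangeability, only $(i,j)=(1,2)$ remains, and we set $q=q_{12}$.

On the event $|m_1|>1/2$, the cases already proved give $x^1\simeq\pm\xi$ and $G^Tx^1\simeq\pm u$, with the same sign. The claim then reduces to the pair $(0,2)$.

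On the event $\mathcal E=\{|m_1|\le1/2\}$ we condition on $x^1$, so that $G\sim\cP_{n+1,\Gamma_1}$. We now take $V=\mathrm{span}(\xi,x^1)$ and $x=x^2$, and we note that $\|\sQ_V\Gamma_1\|\le\|\Delta\|$. On $\mathcal E$ we have $m_1\simeq0$. The Gram matrices of $(\xi,x^1)$ and of $(u,G^Tx^1)/X_0$ are thus both $\simeq I$, and so
\[
G^Ta\simeq m_2u+q\,G^Tx^1,\qquad|G^Ta|^2\simeq X_0^2(m_2^2+q^2),\qquad m_2^2+q^2\simeq|a|^2\le1 .
\]
We apply \eqref{eq:W2} and \eqref{eq:gap} to the conditional law, the latter with both $e=\xi$ and $e=x^1$, and we average over $x^1\in\mathcal E$. By \eqref{eq:split} and \eqref{eq:flat}, the quantity
\[
\E\,\one_{\mathcal E}\Big[|\eta|^2+X_0^2(1-m_2^2-q^2)-\min\{b(m_2)^2,b(q)^2\}\Big]
\]
has a nonpositive upper limit. There are two cases.
\begin{itemize}
\item If $|m_2|\le1/2$, then $m_2\simeq0$, and the bracket is at least $|\eta|^2+\delta q^2(1-q^2)-X_0^2m_2^2$.
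\item If $|m_2|>1/2$, then $m_2^2\simeq1$, hence $q\simeq0$, and the bracket is at least $|\eta|^2-X_0^2q^2$.
\end{itemize}
It follows that $|\eta|^2\simeq0$ and $q^2(1-q^2)\simeq0$ on $\mathcal E$. Finally,
\[
G^Tx^1\cdot G^Tx^2=G^Tx^1\cdot(G^Ta+\eta)\simeq X_0^2\,q,
\]
which completes the proof of \eqref{eq:pairs}.

\paragraph{The urn.}
Declare $i\sim j$ when $|q_{ij}|>1/2$. By \eqref{eq:pairs}, this is an equivalence relation on $\{0,\dots,k+1\}$ with probability tending to one, and
\[
|q_{ij}|\simeq\one\{i\sim j\},\qquad\rho(x^i,x^j)\simeq X_0^2\,\one\{i\sim j\}.
\]
Apply \eqref{eq:W1} to the conditional law \eqref{eq:bayes}, with $e=x^j$ for some $0\le j\le k$. For every function $f=f(x^1,\dots,x^k)$ with $|f|\le1$, we get
\begin{multline}\label{eq:GG}
\E\,f\Big[(n+k)\rho(x^j,x^{k+1})-nr^2\rho(x^j,\xi)-\sum_{l=1}^k\rho(x^j,x^l)\Big]\\
=\frac1\beta\,\E\,f\big[\alpha_N-|G^Tx^j|^2\big]+o(1).
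\end{multline}
The right-hand side vanishes in the iterated limit. Let $f$ be the indicator that $\sim$ induces a given partition of $\{0,\dots,k\}$, and divide by $(n+k)X_0^2$. In the limit, $k+1$ joins the block of $j$ with probability \eqref{eq:urn}. Induction on $k$ proves the convergence in part (b), and the two displayed laws follow from the first two steps of the urn. Lastly,
\[
\E\nu_0^k=\Pr(1\sim0,\dots,k\sim0)\to\prod_{j=0}^{k-1}\frac{nr^2+j}{n+j}.
\]
These are the moments of the Beta law in part (c). \qed

\subsection{Proof of Theorem \ref{th:coex}}

Put $t=\frac\beta2|u|^2$ and $\Phi(t)=\max_{0\le y\le1}[ty+\psi(y)]$. The following bound is proved in App.~\ref{app:para}.

\begin{lemma}\label{le:lower}
If $\beta\le\beta_{SG}$, then for all fixed $T_2,\eps>0$ we have $N^{-1}\log Z\ge\Phi(t)-\eps$ w.h.p.\ under $\cP$.
\end{lemma}

\paragraph{The samples maximize $ty+\psi(y)$.}
Consider the convex function
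\[
\Psi(G')=\max_m\Big(\frac1N\log\sum_{x:\ \xi\cdot x=m}e^{\frac{\beta N}2|G'^Tx|^2}-\psi(m^2)\Big)_+ .
\]
The sum has at most $e^{NS(m^2)}$ terms. When $G'=\lambda\sQ_\xi G$ with $G\sim\gamma$, each term has expectation $(1-\lambda^2\beta(1-m^2))^{-N_s/2}$. Hence $\E_\gamma e^{N\Psi(\lambda\sQ_\xi G)}=e^{o(N)}$ when $\lambda\to1$. Jensen's inequality and Lemma~\ref{le:dom} then give $\E\Psi(G')\to0$.

Write $\log Z$ as energy plus entropy, and split the entropy according to the value of $m$. The Gibbs variational principle at each $m$, together with \eqref{eq:split}, yields
\[
\frac1N\log Z\le\Big\langle tm^2+\psi(m^2)-\frac\beta2|\eta|^2+\beta\,\eta\cdot G^Tx\Big\rangle+\Psi(G')+\frac{\log(N+1)}N .
\]
Taking expectations, and using \eqref{eq:W2} and Lemma~\ref{le:lower}, we obtain
\begin{equation}\label{eq:sumrule2}
\frac\beta2\,\E|\eta|^2+\E\big[\Phi(t)-tm^2-\psi(m^2)\big]\le T_2+o(1).
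\end{equation}

\paragraph{Training selects $t$.}
The envelope $\hat\psi$ is differentiable at $r^2$. The convex function $\Lambda(t)=\Phi(t)-r^2t$ therefore has the unique minimizer $t_*=-\hat\psi'(r^2)>0$.

Under $\gamma$ and given $u$, the matrices $g$ and $G'$ are independent, $N\|g\|^2$ is a $\chi^2_{N-1}$ variable, and $\Psi(G')\to0$ in probability. So the event
\[
\{|t-t_*|\le\eps,\ \|g\|\le\eps,\ \Psi(G')\le\eps\}
\]
has $\gamma$-probability at least $e^{-C_\eps N}$. On this event $N^{-1}\log Z\le\Phi(t_*)+C\eps$. Here and below, $C$ and $C_\eps$ do not depend on $T_2$. Since
\[
-\frac1N\log\ell=\frac1N\log Z-r^2t-\frac\beta2\tr G^T\Delta G,
\]
Lemma~\ref{le:rare} gives
\[
\frac1N\log\E_\gamma\ell^n\ge-n\Big[\Lambda(t_*)-\frac{\beta\kappa}2+C\eps\Big]-C_\eps-o(1).
\]
On the other hand, Lemmas~\ref{le:rare} and~\ref{le:lower} give $-N^{-1}\log\ell\ge\Lambda(t)-\beta\kappa/2-\eps$ w.h.p.\ under $\cP$. Comparing the two bounds, we find that w.h.p.
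\[
\Lambda(t)\le\Lambda(t_*)+C\eps+(C_\eps+1)T_2 .
\]
Thus, for any given neighborhood of $t_*$ and all small enough $T_2$, the variable $t$ lies in that neighborhood w.h.p.

By \eqref{eq:sumrule2}, in the iterated limit $\eta$ vanishes in $L^2$, and $m^2$ concentrates on the maximizers of $t_*y+\psi(y)$. These form the set $\{r^2\}$ if $r^2>y_*$, and the set $\{0,y_*\}$ if $r^2\le y_*$.

\paragraph{The weights of the two phases.}
We now know that $\rho(\xi,x)=m^2|u|^2+m\,u\cdot\eta$ is asymptotic to $(2t_*/\beta)m^2$. Use \eqref{eq:GG} with $j=0$, divide by $n+k$, and let $n\to\infty$. The choice $k=0$, $f=1$ gives $\E m^2\to r^2$. The choice $k=1$, $f=m_1^2$ gives $\E\langle m^2\rangle^2=\E m_1^2m_2^2\to r^4$. Hence $\langle m^2\rangle\to r^2$ in probability. A probability measure on at most two given points is determined by its mean, and the theorem follows. \qed

\section{Conclusions and further developments}\label{sec:end}

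A weakly regularized binary-Gaussian RBM reproduces the mean squared overlap of its examples with the pattern, but it need not produce anything that looks like an example. In the limit of Theorem~\ref{th:main}, training makes the pattern a near-ground state while leaving the ground-state energy of the untrained machine unchanged. The noise in the data then reappears as a probability of outputting a spurious state. In the limit of Theorem~\ref{th:coex}, a similar splitting begins at the explicit point $\beta_*$, before the weight noise is strong enough to produce a glass. For hyperparameter tuning, this means that the relevant quantity is the product $\beta_\epsilon T_2$, and that a check of two-point correlations alone can miss the failure.

Three questions are left open. For finite $\beta>\beta_{SG}$ we have the bound of Theorem~\ref{th:main}(a), but not the law of $m$. The anomalous simulations of \cite{FAACM} at $\alpha=2.2$ and $\beta=0.6$ fall in this range, and it would be interesting to know whether they are caused by coexistence. We have also treated a single pattern; with several, one needs to control the Gram matrix of their images in the hidden layer. Finally, our results do not address the time that training or sampling takes to reach equilibrium.

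\appendix

\section{Details on the energy gap}\label{app:gap}

We use the Sudakov--Fernique inequality: among centered Gaussian processes, larger increments give a larger expected maximum. For this and for Gaussian concentration, see \cite{Ver,Led}. We also use the following standard bounds. If $w,w'$ are independent and uniform on the unit sphere of $\R^d$, or on $\{\pm d^{-1/2}\}^d$, then
\begin{equation}\label{eq:subg}
\E e^{\theta w\cdot w'}\le e^{\theta^2/(2d)},\qquad
\E e^{\theta d(w\cdot w')^2}\le(1-2\theta)^{-1/2}\quad(0\le\theta<\tfrac12).
\end{equation}
In this appendix $G\sim\gamma$. By symmetry we may take $0\le m<1$, since $B(1)=0$. We set
\[
y=m^2,\qquad v=\sqrt{1-y},\qquad s=\sqrt\alpha,\qquad c=2/\pi,\qquad D=X_0-s,
\]
and $\mathcal T=\{x-m\xi:\ x\in\Sigma,\ \xi\cdot x=m\}$. Every $\tau\in\mathcal T$ has norm $v$ and is orthogonal to $\xi$. For unit vectors $w,w'$ and $\tau,\tau'\in\mathcal T$,
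\begin{equation}\label{eq:incr}
|\tau-\tau'|^2+v^2|w-w'|^2-\|\tau w^T-\tau'w'^T\|_F^2=2(v^2-\tau\cdot\tau')(1-w\cdot w')\ge0 .
\end{equation}
All error terms below are uniform in $m$.

\paragraph{A bound for large overlaps.}
By \eqref{eq:incr} and Sudakov--Fernique,
\[
B(m)\le v\sqrt{\alpha_N}+\E\max_{\tau\in\mathcal T}g\cdot\tau,\qquad g\sim\mathcal N(0,I/N).
\]
Let $\zeta$ be a standard Gaussian variable and choose $h\ge0$ with $\Pr(|\zeta|\le h)=m$. Then
\[
\E\max_{\tau}g\cdot\tau\le\E\max_{x\in\Sigma}(g+h\xi)\cdot x-hm=\E|\zeta+h|-hm=\sqrt c\,e^{-h^2/2}.
\]
A centered square has at most the Gaussian measure of the centered disc of equal area, so $m^2\le1-e^{-2h^2/\pi}$ (P\'olya's inequality \cite{Pol}). Thus $e^{-h^2/2}\le v^{\pi/2}\le v^{3/2}$, and
\begin{equation}\label{eq:A}
B(m)\le v\big(s+\sqrt{cv}\big)+o(1).
\end{equation}
The same comparison on the whole of $\Sigma$ gives $D\le\sqrt c+o(1)$.

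\paragraph{A lower bound on the ground state.}
We round the top eigenvector, as in \cite{ALR}. Let $e$ be the top unit eigenvector of $GG^T$, whose eigenvalue tends to $(1+s)^2$. Let $x=\mathrm{sign}(e)/\sqrt N$, so that $(x\cdot e)^2\to c$. Given $e$ and the spectrum, the other eigenvectors are uniformly distributed in $e^\perp$, and the average of their eigenvalues tends to $\alpha$. Hence $\E|G^Tx|^2\to c(1+s)^2+(1-c)s^2$. Since $\Var X\le1/N$, it follows that $D$ is within $o(1)$ of the compact interval
\[
\mathcal I=\{D\in[0,\sqrt c]:\ D^2+2sD\ge c(1+2s)\}\subset[c,\sqrt c].
\]

\paragraph{A bound for small overlaps.}
We plant a spike that is too weak to be detected, by the second-moment method (see \cite{PWBM}). Let $\lambda^2<s$ and $\tilde G=G+\lambda\xi'w^T$, where $\xi'$ and $w$ are independent and uniform on $\Sigma$ and on the unit sphere. By \eqref{eq:subg}, the likelihood ratio of $\tilde G$ with respect to $\gamma$ has second moment
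\[
\E e^{N\lambda^2(\xi'\cdot\xi'')(w\cdot w')}\le\E e^{N\lambda^4(w\cdot w')^2/2}\le(1-\lambda^4/\alpha_N)^{-1/2},
\]
where $(\xi'',w')$ is an independent copy of $(\xi',w)$. By Cauchy--Schwarz and $\Var X\le1/N$, we get $\E X(\tilde G)=X_0+o(1)$. By symmetry, this remains true when $\xi'=\xi$. Restricting the maximum to overlap $m$, we find
\[
X_0+o(1)\ge\E\max_{\tau\in\mathcal T}|z+G^T\tau|,\qquad z=m(G^T\xi+\lambda w).
\]
The vector $z$ is independent of $(G^T\tau)_{\tau\in\mathcal T}$, and $|z|^2$ concentrates at $y(\alpha+\lambda^2)$. By rotational invariance in the hidden layer, the conditional expectation of the maximum given $z$ is a $1$-Lipschitz function of $|z|$ alone. Up to $o(1)$, we may therefore replace $z$ by any independent vector whose norm concentrates at the same value.

Put $R=\sqrt{\alpha+\lambda^2y}$ and $R_0=vs$, and define $h\ge0$ by $1+h^2=R/R_0$. We choose
\[
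z=\big(hv\,z',\ \sqrt{R(R-R_0)}\big),\qquad z'\sim\mathcal N(0,I_{N_s-1}/N).
\]
Its squared norm concentrates at $h^2R_0^2+R(R-R_0)=R^2-R_0^2=y(\alpha+\lambda^2)$, as required. Write $G=(G_-,g)$, where $g$ is the last column. We test $z+G^T\tau$ against the unit vectors $(w,h)/\sqrt{1+h^2}$, with $w$ a unit vector of $\R^{N_s-1}$. This gives
\[
\max_\tau|z+G^T\tau|\ge\frac1{\sqrt{1+h^2}}\max_{\tau,w}\big[\tau^TG_-w+hv\,z'\cdot w+h\,g\cdot\tau\big]+(R-R_0).
\]
By \eqref{eq:incr}, the process in square brackets has increments at least as large as those of $\sqrt{1+h^2}\,\tau^TG_-w$. The first term on the right thus has expectation at least $\E\max_\tau|G_-^T\tau|$. This is at least $(1-1/N_s)B(m)$, by convexity and an average over the choice of the deleted column. Letting $\lambda^2\uparrow s$, we conclude that
\begin{equation}\label{eq:B}
B(m)\le vs+D-\big(\sqrt{s^2+sy}-s\big)+o(1).
\end{equation}

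\paragraph{The two bounds cover all overlaps.}
For $0<y<1$ and $D\in\mathcal I$, set
\[
U(y,D)=\min\Big\{\sqrt{cv},\ \frac{D-(\sqrt{s^2+sy}-s)}v\Big\}.
\]
We claim that $U<D$. Suppose otherwise. The first entry of the minimum gives $D^2\le cv$. The second gives $s+D(1-v)\ge\sqrt{s^2+sy}$; after squaring and dividing by $1-v$, this reads
\[
D^2(1-v)\ge s(1+v-2D).
\]
Since $D\in\mathcal I$, we also have $2s(D-c)\ge c-D^2\ge c(1-v)$. Combining the last two inequalities,
\[
1+v-2D\le\frac{2D^2(D-c)}c\le2(\sqrt c-c).
\]
On the other hand,
\[
1+v-2D\ge1+\frac{D^2}c-2D=1-c+\frac{(D-c)^2}c\ge1-c .
\]
Together these give $(1-\sqrt c)^2\le0$, which is false. The claim follows.

The function $(D-U)/y$ is thus continuous and positive on $(0,1)\times\mathcal I$. As $y\to1$, it is at least $c-o(1)$. As $y\to0$, it is at least
\[
\frac1v\Big[\frac1{1+\sqrt{1+y/s}}-\frac D{1+v}\Big]\to\frac{1-D}2\ge\frac{1-\sqrt c}2 .
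\]
Both estimates are uniform in $D\in\mathcal I$. Hence $U\le D-\delta_1y$ for some $\delta_1=\delta_1(\alpha)\in(0,s]$. By \eqref{eq:A} and \eqref{eq:B}, the latter also covering $y=0$, we get $B(m)\le v(X_0-\delta_1y)+o(1)$. For large $N$ we have $X_0\ge s$, so $(X_0-\delta_1y)^2\le X_0^2-s\delta_1y$. This proves Proposition~\ref{pr:gap} with $\delta=s\delta_1$. \qed

\section{Lower deviations of the untrained ground state}\label{app:tail}

We prove that $\{X<X_0-\eps\}$ is negligible. In this appendix $G\sim\gamma$. Let $\mu$ be the uniform probability measure on the product of $\Sigma$ and the unit sphere of $\R^{N_s}$, and set
\[
F(G)=\frac1{\theta N}\log\int e^{\theta Nx^TGw}\,d\mu(x,w).
\]
This function is convex and $F\le X$. Restricting the integral to the optimal $x$ and a spherical cap gives $F\ge(1-\eps')X-C_{\eps'}/\theta$ for every $\eps'\in(0,1)$. We may thus fix $\theta$ such that $\E F\ge X_0-\eps/2$.

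Paouris and Valettas \cite{PV} proved that a square-integrable convex function of a Gaussian vector satisfies
\[
\Pr\big(F\le\E F-z\sqrt{\Var F}\big)\le e^{-c_0z^2}\qquad(z>1),
\]
with a universal constant $c_0>0$. It therefore suffices to show that $N\Var F\to0$. We follow Chatterjee's argument for the Sherrington--Kirkpatrick model \cite{Cha}.

Let $G_t=tG+\sqrt{1-t^2}\,\tilde G$, where $\tilde G$ is an independent copy of $G$. Draw $(x,w)$ and $(x',w')$ independently from the Gibbs measures associated with $F(G)$ and $F(G_t)$, and denote the joint expectation by $\E_t$. The Gaussian covariance formula reads
\[
N\Var F=\int_0^1\varphi(t)\,dt,\qquad\varphi(t)=\E\big[\nabla F(G)\cdot\nabla F(G_t)\big]=\E_t\,\omega,\qquad\omega=(x\cdot x')(w\cdot w').
\]
By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients, and $\varphi(1)\le1$. So $\varphi$ is nondecreasing, and H\"older's inequality gives $\varphi(t_0^p)\le\varphi(t_0)^p$ for $0<p<1$. By dominated convergence, it is enough to show that $\varphi(t_0)\to0$ for one $t_0\in(0,1)$.

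Put $Q=(x\cdot x')^2+(w\cdot w')^2\ge2|\omega|$. Take two replicas from each Gibbs measure, and let the subscript $kl$ refer to replica $k$ of the first and replica $l$ of the second. For $\lambda\ge0$, Gaussian integration by parts gives
\[
\partial_t\E_te^{\lambda NQ}=\theta^2N\,\E_t\big[e^{\lambda NQ_{11}}(\omega_{11}-\omega_{12}-\omega_{21}+\omega_{22})\big]\le2\theta^2N\,\E_t\big[Qe^{\lambda NQ}\big].
\]
The last step is the rearrangement inequality, since all the $Q_{kl}$ have the same law. Hence $\E_te^{(\lambda-2\theta^2t)NQ}$ is nonincreasing in $t$ as long as $2\theta^2t\le\lambda$. At $t=0$ the two pairs are independent, and by symmetry each has law $\mu$. For $\lambda=\min(1,\alpha)/4$, the initial value is therefore bounded by \eqref{eq:subg}. At $t_0=\min\{1/2,\lambda/(4\theta^2)\}$ we obtain $\E_{t_0}e^{\lambda NQ/2}\le C$, and so $\varphi(t_0)=O(1/N)$. \qed

\section{The free energy below the spin-glass threshold}\label{app:para}

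We prove Lemma~\ref{le:lower} by Talagrand's combination of second moments and Gaussian concentration \cite{Tal}. Under $\cP$, the variable $t$ is w.h.p.\ bounded by a constant, and $\psi$ is continuous. By a finite grid, it suffices to prove that $N^{-1}\log Z\ge ty+\psi(y)-\eps$ w.h.p.\ for each fixed $y\in(0,1)$.

Take attainable overlaps $m\to\sqrt y$, define $\mathcal T$ as in App.~\ref{app:gap}, and put
\[
z=\frac1{1-\beta(1-y)},\qquad\theta^2=\alpha\beta z .
\]
For $x=m\xi+\tau$ we have
\[
\frac\beta2|G^Tx|^2=tm^2+h\cdot\tau+\frac\beta2|G^T\tau|^2,\qquad h=\beta m\,Gu .
\]
Write $e^{\beta N|G^T\tau|^2/2}$ as the average of $e^{N\sqrt\beta\,\tau^TGw}$ over $w\sim\mathcal N(0,I_{N_s}/N)$. The average over the direction of $w$ increases with $|w|$. Moreover, the event $|w|^2\ge\alpha z$ has probability $\exp(-\frac{N\alpha}2(z-1-\log z)+o(N))$. Hence
\begin{gather}
\frac1N\log Z\ge tm^2+F(G,h)-\frac\alpha2(z-1-\log z)-o(1),\label{eq:C1}\\
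F(G,h)=\frac1N\log\sum_{\tau\in\mathcal T}\int e^{N(\theta\tau^TGw+h\cdot\tau)}\,dw,\notag
\end{gather}
where $dw$ is now the uniform probability measure on the unit sphere. For $Y=e^{NF(G,0)}$ we have
\[
\frac1N\log\E_\gamma Y\to S(y)+\frac{\theta^2(1-y)}2=S(y)+\frac\alpha2(z-1).
\]
Since $\psi(y)=S(y)+\frac\alpha2\log z$, by \eqref{eq:C1} it remains to prove that $F(G,h)\ge N^{-1}\log\E_\gamma Y-\eps$ w.h.p.\ under $\cP$.

Let $\langle\cdot\rangle_0$ be the average over two replicas of the Gibbs measure associated with $Y$, and let $\omega=\tau\cdot\tau'$. For every $f\ge0$, the bound \eqref{eq:subg} gives
\[
\frac{\E_\gamma[Y^2\langle f(\omega)\rangle_0]}{(\E_\gamma Y)^2}\le\E\big[f(\omega)\,e^{N\theta^4\omega^2/(2\alpha_N)}\big],
\]
where on the right $\tau$ and $\tau'$ are independent and uniform on $\mathcal T$. The uniform law at overlap $m$ is a product measure with mean $m\xi$, conditioned on an event of probability at least $1/(N+1)$. Hoeffding's inequality thus gives
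\[
\Pr(|\omega|\ge k)\le2(N+1)e^{-Nk^2/2}\qquad(k>0).
\]
Now $\theta^4/\alpha=\alpha\beta^2z^2<1$, because $\sqrt\alpha\,\beta\le1-\beta<1/z$. It follows that $\E_\gamma Y^2\le CN(\E_\gamma Y)^2$. For the same reason, the ratio above is exponentially small when $f=\one\{|\omega|\ge\eps'\}$, for any $\eps'>0$. By the Paley--Zygmund and Markov inequalities, the set
\[
\mathcal B=\big\{G:\ Y\ge\tfrac12\E_\gamma Y,\ \langle|\omega|\rangle_0\le2\eps'\big\}
\]
has $\gamma$-measure at least $1/(C'N)$.

By Gaussian concentration, the Frobenius distance from $G$ to $\mathcal B$ exceeds $R$ with $\gamma$-probability at most $e^{-NR^2/4}/\gamma(\mathcal B)$. In view of Lemma~\ref{le:rare}, we can choose $R$, independently of $\eps'$, such that the following holds w.h.p.\ under $\cP$: we have $\|G\|\le R$, and $\|G-G_0\|_F\le R$ for some $G_0\in\mathcal B$. At the point $(G_0,0)$,
\[
\|\nabla_GF\|_F^2=\theta^2\langle\omega\,w\cdot w'\rangle_0\le2\eps'\theta^2,\qquad|\nabla_hF|^2=\langle\omega\rangle_0\le2\eps' .
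\]
Since $F$ is jointly convex and $|h|\le\beta R^2$, we conclude that
\[
F(G,h)\ge\frac1N\log\frac{\E_\gamma Y}2-\sqrt{2\eps'}\,(\theta R+\beta R^2).
\]
Taking $\eps'$ small completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AHS} D.~H. Ackley, G.~E. Hinton and T.~J. Sejnowski, A learning algorithm for Boltzmann machines, \emph{Cognitive Science} 9 (1985) 147.
\bibitem{DF} A. Decelle and C. Furtlehner, Restricted Boltzmann machine: recent advances and mean-field theory, \emph{Chin. Phys. B} 30 (2021) 040202.
\bibitem{CPS} A.~C.~C. Coolen, R.~W. Penney and D. Sherrington, Coupled dynamics of fast spins and slow interactions: an alternative perspective on replicas, \emph{Phys. Rev. B} 48 (1993) 16116.
\bibitem{DFM} V. Dotsenko, S. Franz and M. M\'ezard, Partial annealing and overfrustration in disordered systems, \emph{J. Phys. A} 27 (1994) 2351.
\bibitem{FTCM} J. Fernandez-de-Cossio-Diaz, T. Tulinski, S. Cocco and R. Monasson, Replica symmetry breaking and clustering phase transitions in undersampled restricted Boltzmann machines, hal-04447899 (2024).
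\bibitem{FAACM} A. Fachechi, E. Agliari, M. Aquaro, A. Coolen and M. Mulder, Fundamental operating regimes, hyper-parameter fine-tuning and glassiness: towards an interpretable replica-theory for trained restricted Boltzmann machines, arXiv:2406.09924.
\bibitem{T1} T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco and R. Monasson, Replica theory of spherical Boltzmann machine ensembles, arXiv:2604.17936.
\bibitem{T2} T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models, arXiv:2605.09031.
\bibitem{Fer} T.~S. Ferguson, A Bayesian analysis of some nonparametric problems, \emph{Ann. Statist.} 1 (1973) 209.
\bibitem{BM} D. Blackwell and J.~B. MacQueen, Ferguson distributions via P\'olya urn schemes, \emph{Ann. Statist.} 1 (1973) 353.
\bibitem{MM} I. Mastromatteo and M. Marsili, On the criticality of inferred models, \emph{J. Stat. Mech.} (2011) P10012.
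\bibitem{GG} S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, \emph{J. Phys. A} 31 (1998) 9149.
\bibitem{DY} P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, \emph{Ann. Statist.} 7 (1979) 269.
\bibitem{Har} G. Harg\'e, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, \emph{Probab. Theory Relat. Fields} 130 (2004) 415.
\bibitem{Cha} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{PV} G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, \emph{Ann. Probab.} 46 (2018) 1441.
\bibitem{Pit} J. Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Mathematics 1875, Springer, 2006.
\bibitem{Ham} F. Hamze, J. Raymond, C.~A. Pattison, K. Biswas and H.~G. Katzgraber, The Wishart planted ensemble: a tunably-rugged pairwise Ising model with a first-order phase transition, arXiv:1906.00275.
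\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{Pol} G. P\'olya, Remarks on computing the probability integral in one and two dimensions, in \emph{Proc. Berkeley Symp. Math. Statist. Probab.} (1949) 63.
\bibitem{ALR} M. Aizenman, J.~L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington--Kirkpatrick spin glass model, \emph{Commun. Math. Phys.} 112 (1987) 3.
\bibitem{PWBM} A. Perry, A.~S. Wein, A.~S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, \emph{Ann. Statist.} 46 (2018) 2416.
\bibitem{Tal} M. Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians}, Springer, 2003.
\end{thebibliography}

\end{document}
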